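# A SHORT CONVERGENCE PROOF FOR THE DOUBLE-PROJECTION ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Apresentamos uma demonstração curta e autocontida do teorema de convergência de Santos e Scheimberg para o algoritmo de dupla projeção em $\mathbb{R}^n$, incluindo a terminação finita do laço interno. As hipóteses são as originais, exceto a limitação dos subgradientes, que é dispensada.

**PALAVRAS CHAVE.** Problema de equilíbrio, Reflexões, Terminação finita, Método do subgradiente.

**ABSTRACT**

We give a short, self-contained proof of the convergence theorem of Santos and Scheimberg for their double-projection algorithm in $\mathbb{R}^n$, with their stepsize rule. The theorem concerns solvable equilibrium problems with a Slater point. The bifunction is pseudomonotone, upper semicontinuous in the first variable, convex in the second, and satisfies a paramonotonicity condition. One identity gives the finite termination of the inner loop, and one inequality gives the convergence of the whole sequence. The original boundedness hypothesis on the subgradients is not needed.

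**KEYWORDS.** Equilibrium problem, Reflections, Finite termination, Subgradient method.

## 1. Introduction

Throughout, $\mathbb{R}^n$ carries its usual inner product and norm, and $f\colon\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$ is a bifunction with $f(x,x)=0$ and $f(x,\cdot)$ convex for every $x$. The *equilibrium problem* of Blum and Oettli (1994) is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \quad \forall\, y\in C. \tag{1}$$

We write $S(f,C)$ for its set of solutions. The feasible set is described by a convex, possibly nonsmooth, function $g\colon\mathbb{R}^n\to\mathbb{R}$:

$$C=\{x\in\mathbb{R}^n : g(x)\le 0\}. \tag{2}$$

Santos and Scheimberg (n.d.), cited below as [SS], solve (1)-(2) by alternating two phases. An inner loop due to Konnov (1998) reflects the current point in hyperplanes until it is feasible. A subgradient step is then projected onto a half-space. Theorem 1 of [SS] states that, under assumptions (A1)-(A6) below, the iterates converge to a solution. Its proof passes through four lemmas and four propositions, and it quotes the finite termination of the inner loop from Konnov's paper.

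Finite termination of reflection processes goes back to Motzkin and Schoenberg (1954). Short termination proofs for related methods are given by Bauschke et al (2015) and Bauschke and Tung (2026). These rely on a divergent series built into the steps, which Konnov's loop does not have. The second phase is usually analyzed by the quasi-Fejér technique of Ermol'ev (1969); see Alber et al (1998) for optimization, and Santos and Scheimberg (2011) and Yen and Muu (2019) for equilibrium problems.

Our aim is to prove the whole theorem, inner loop included, from textbook facts.

For the inner loop we follow Motzkin and Schoenberg in examining the limit of a supposedly infinite run. The summability of the steps of such a run is an observation of Raik; see Fact 1 in Bauschke et al (2015). Our device is then to move the limit slightly *away* from the Slater point. Some later reflection must approach the displaced point, and one line of computation shows that this is impossible. We have not been able to consult Konnov's own proof, so we do not claim priority for this device or compare the two arguments.

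For the outer loop we keep the classical subgradient estimate and use one summed form of it twice; a similar tail sum occurs in Yen and Muu (2019). Several steps of [SS] then drop out. We do not need the convergence of the distances to each solution, the lemma on perturbed monotone sequences behind it, or the asymptotic feasibility of the iterates. Assumption (A4) is also removed.

Section 2 lists the tools. Subsection 3.1 treats the inner loop, Subsection 3.2 recalls the algorithm, and Subsection 3.3 proves the theorem. Section 4 concludes.

## 2. Preliminary results

We use two standard facts. First, a finite convex function on $\mathbb{R}^n$ is continuous and has a subgradient at every point (Rockafellar (1970), Corollary 10.1.1 and Theorem 23.4). Second, the projection $P_D$ onto a nonempty closed convex set $D$ satisfies

$$\langle x-P_D(x),\,p-P_D(x)\rangle\le 0,\qquad \|P_D(x)-p\|\le\|x-p\| \tag{3}$$

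for all $x\in\mathbb{R}^n$ and $p\in D$ (Bauschke and Combettes (2011), Chapters 3 and 4).

**Definition 1** *The diagonal subdifferential of $f$ at $x$ is the subdifferential of $f(x,\cdot)$ at $x$, that is,*

$$\partial_2 f(x,x)=\{u\in\mathbb{R}^n : \langle u,y-x\rangle\le f(x,y)\ \ \forall\, y\in\mathbb{R}^n\}. \tag{4}$$

The usual argument for the local boundedness of subgradients serves for both $f$ and $g$.

**Lemma 1** *Let $h\colon\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$ be upper semicontinuous in its first variable. If $\{a^k\}$ is bounded and $\langle b^k,y-a^k\rangle\le h(a^k,y)$ for all $k$ and all $y\in\mathbb{R}^n$, then $\{b^k\}$ is bounded.*

**Proof:** Otherwise, along a subsequence, $\|b^k\|\to\infty$, $b^k/\|b^k\|\to e$ and $a^k\to a$. For $y=a+e$ we get $\langle b^k,y-a^k\rangle/\|b^k\|\to1$. Hence $h(a^k,y)\to+\infty$, which contradicts the upper semicontinuity of $h(\cdot,y)$ at $a$. □

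## 3. The reflection-projection algorithm

The following assumption is in force throughout this section.

**(A1)** $g(w)<0$ for some $w\in\mathbb{R}^n$.

All subgradients below may be chosen arbitrarily.

### 3.1. The inner loop

**Algorithm IA**

**Step 0:** Given $x\in\mathbb{R}^n$, put $y^0=x$ and $j=0$.

**Step 1:** If $g(y^j)\le0$, return $y^j$.

**Step 2:** Choose $s^j\in\partial g(y^j)$ and put

$$y^{j+1}=y^j-2t_js^j,\qquad t_j=\frac{g(y^j)}{\|s^j\|^2}. \tag{5}$$

Increase $j$ by one and repeat from Step 1.

**Proposition 1** *Under (A1), Algorithm IA is well defined and returns a point $z\in C$ after finitely many steps. Moreover, $\|z-p\|\le\|x-p\|$ for all $p\in C$.*

**Proof:** Whenever Step 2 is reached, let $\ell_j(p)=g(y^j)+\langle s^j,p-y^j\rangle$, so that $\ell_j\le g$. Since $\ell_j(w)<0<\ell_j(y^j)$, we have $s^j\ne0$ and $t_j>0$. Expanding the square with (5) gives

$$\|y^{j+1}-p\|^2=\|y^j-p\|^2+4t_j\,\ell_j(p)\qquad\forall\,p\in\mathbb{R}^n. \tag{6}$$

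Thus no step increases the distance to a point of $C$. Only termination remains to be proved, so suppose that the run is infinite.

*The run converges.* By (6) with $p=w$, the sequence $\{y^j\}$ is bounded and $4|g(w)|\sum_j t_j\le\|y^0-w\|^2$. By Lemma 1 with $h(a,y)=g(y)-g(a)$, the sequence $\{s^j\}$ is bounded. Hence $\sum_j\|y^{j+1}-y^j\|<\infty$ and $g(y^j)=t_j\|s^j\|^2\to0$, so $\{y^j\}$ converges to a zero of $g$.

Take this limit as the origin. Since $0\in C$ and $y^j\notin C$, the norms $\|y^j\|$ are positive and nonincreasing. Since $g(\theta w)\le\theta g(w)<0$ for $0<\theta\le1$, we may also assume that $\|w\|<1/2$.

*The displaced limit.* Put $p^j=-\|y^j\|\,w$. Then $\|p^j\|<\|y^j\|/2$, so $p^j$ is strictly closer to the limit $0$ than to $y^j$. Some step $i=i(j)\ge j$ must therefore decrease the distance to $p^j$. By (6), this means that $\ell_i(p^j)<0$.

Let $j\to\infty$ along a subsequence on which $s^{i(j)}$ converges, say to $s$. Passing to the limit in $\ell_{i(j)}\le g$ gives $\langle s,y\rangle\le g(y)$ for every $y$. Using this at $y=y^i$, together with $\|y^i\|\le\|y^j\|$, we obtain

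$$0>\frac{\ell_i(p^j)}{\|y^j\|}=\frac{g(y^i)-\langle s^i,y^i\rangle}{\|y^j\|}-\langle s^i,w\rangle\ \ge\ -\|s-s^i\|-\langle s^i,w\rangle .$$

The right-hand side tends to $-\langle s,w\rangle\ge-g(w)>0$, a contradiction. □

### 3.2. The algorithm

As in [SS], the parameters satisfy

$$\rho_k>\rho>0,\quad \beta_k>0,\quad 0<\lambda_k\le1,\qquad \sum_{k=0}^\infty\frac{\lambda_k\beta_k}{\rho_k}=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty. \tag{7}$$

**Algorithm DPA**

**Step 0:** Start from any $x^0\in\mathbb{R}^n$, with $k=0$.

**Step 1:** Let $z^k$ be the point returned by Algorithm IA from $x=x^k$.

**Step 2:** Choose $v^k\in\partial g(z^k)$ and $u^k\in\partial_2f(z^k,z^k)$, and put

$$C_k=\{y\in\mathbb{R}^n: g(z^k)+\langle v^k,y-z^k\rangle\le0\},\qquad \alpha_k=\frac{\beta_k}{\max\{\rho_k,\|u^k\|\}},$$

$$x^{k+1}=(1-\lambda_k)z^k+\lambda_kP_{C_k}(z^k-\alpha_ku^k). \tag{8}$$

**Step 3:** Stop if $x^{k+1}=z^k$. If not, increase $k$ by one and repeat from Step 1.

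The set $C_k$ is closed and convex. Proposition 1 and the subgradient inequality give $z^k\in C\subseteq C_k$, so every step is well defined.

### 3.3. Convergence analysis

The case of a finite run is handled as in [SS].

**Proposition 2** *Under (A1), if Algorithm DPA stops at iteration $k$, then $x^{k+1}=z^k\in S(f,C)$.*

**Proof:** By (8), $z^k=P_{C_k}(z^k-\alpha_ku^k)$. Then (4) and (3) give $f(z^k,y)\ge\langle u^k,y-z^k\rangle\ge0$ for all $y\in C$. □

For infinite runs, [SS] makes the following further assumptions. We keep their numbering.

**(A2)** $S(f,C)\neq\emptyset$.

**(A3)** $f$ is pseudomonotone: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(A4)** The map $x\mapsto\partial_2f(x,x)$ sends bounded sets to bounded sets.

**(A5)** For each $y\in\mathbb{R}^n$, the function $f(\cdot,y)$ is upper semicontinuous.

**(A6)** If $x^*\in S(f,C)$, $\bar x\in C$ and $f(\bar x,x^*)=f(x^*,\bar x)=0$, then $\bar x\in S(f,C)$.

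**Theorem 1** *Assume (A1)-(A3), (A5), (A6) and (7). If Algorithm DPA does not stop, then the whole sequences $\{x^k\}$ and $\{z^k\}$ converge to the same point of $S(f,C)$.*

**Proof:** Let $p\in S(f,C)$. Since $z^k\in C$, (A3) gives $f(z^k,p)\le0$. From (3), (4) and $\alpha_k\|u^k\|\le\beta_k$ we get

$$\|P_{C_k}(z^k-\alpha_ku^k)-p\|^2\le\|z^k-\alpha_ku^k-p\|^2\le\|z^k-p\|^2-2\alpha_k|f(z^k,p)|+\beta_k^2 .$$

By Proposition 1, (8) and the convexity of $\|\cdot\|^2$, it follows that

$$\|z^{k+1}-p\|^2\le\|x^{k+1}-p\|^2\le\|z^k-p\|^2-2\lambda_k\alpha_k|f(z^k,p)|+\beta_k^2 .$$

Summing, we obtain for all $m>k$ and all $p\in S(f,C)$

$$\|x^m-p\|^2+2\sum_{i=k}^{m-1}\lambda_i\alpha_i|f(z^i,p)|\ \le\ \|z^k-p\|^2+\sum_{i=k}^\infty\beta_i^2. \tag{9}$$

*First use of (9): a cluster point is a solution.* Fix $x^*\in S(f,C)$, and take $p=x^*$ and $k=0$. Then $\{x^m\}$ is bounded and $\sum_i\lambda_i\alpha_i|f(z^i,x^*)|<\infty$. By Proposition 1, $\{z^i\}$ is bounded too, so Lemma 1 with $h=f$ gives a bound $\|u^i\|\le L$. Hence $\max\{\rho_i,\|u^i\|\}\le(1+L/\rho)\rho_i$, and (7) yields $\sum_i\lambda_i\alpha_i=\infty$.

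Consequently $|f(z^i,x^*)|$ cannot stay above a positive constant for all large $i$. There is thus a subsequence with

$$f(z^{k_j},x^*)\to0\qquad\text{and}\qquad z^{k_j}\to\bar x\in C.$$

Now $f(\bar x,x^*)\ge0$ by (A5), and $f(x^*,\bar x)\ge0$ because $x^*$ is a solution. By (A3) both numbers vanish, so $\bar x\in S(f,C)$ by (A6).

*Second use of (9): this cluster point is the limit.* Taking $p=\bar x$ and $k=k_j$ gives

$$\sup_{m>k_j}\|x^m-\bar x\|^2\le\|z^{k_j}-\bar x\|^2+\sum_{i=k_j}^\infty\beta_i^2\ \longrightarrow\ 0\qquad(j\to\infty).$$

So $x^m\to\bar x$. Since $\|z^m-\bar x\|\le\|x^m-\bar x\|$, also $z^m\to\bar x$. □

**Remark 1** *Theorem 1 contains Theorem 1 of [SS]. Assumption (A4) was not used, and by Lemma 1 it follows from (A5).*

The proof of Proposition 1 extracts a convergent subsequence of subgradients. The next example shows that some use of finite dimension is unavoidable there.

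**Example 1** In a Hilbert space with orthonormal vectors $e,e_0,e_1,\dots$, put

$$s^k=e+3e_k,\qquad g(y)=\sup_{k\ge0}\{\langle s^k,y\rangle-12\cdot2^{-k}\},\qquad y^j=2\sum_{k\ge j}2^{-k}s^k .$$

The function $g$ is convex and Lipschitz, and $g(-e)=-1$, so (A1) holds. At $y^j$, the $k$-th term of the supremum is negative for $k<j$ and equals $4\cdot2^{-j}+6\cdot2^{-k}$ for $k\ge j$. It is largest at $k=j$. Hence $s^j\in\partial g(y^j)$ and $g(y^j)=10\cdot 2^{-j}=2^{-j}\|s^j\|^2>0$. Thus (5) holds with $t_j=2^{-j}$, and $\{y^j\}$ is an infinite run of Algorithm IA.

## 4. Conclusion

The convergence theorem for Algorithm DPA rests on two formulas. Identity (6), tested at a Slater point and at a displaced limit, shows that the inner loop terminates. Inequality (9), tested at an arbitrary solution and at a cluster point, shows that the iterates converge. The only results quoted in the proofs are the two textbook facts of Section 2.

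## References

**Alber, Ya.I., Iusem, A.N., Solodov, M.V.** (1998), On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming*, 81, 23-35.

**Bauschke, H.H., Combettes, P.L.** (2011), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York.

**Bauschke, H.H., Tung, T.T.** (2026), Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265.

**Bauschke, H.H., Wang, C., Wang, X., Xu, J.** (2015), On the finite convergence of a projected cutter method, *Journal of Optimization Theory and Applications*, 165, 901-916; arXiv:1405.2877.

**Blum, E., Oettli, W.** (1994), From optimization and variational inequalities to equilibrium problems, *Mathematics Student*, 63, 123-145.

**Ermol'ev, Yu.M.** (1969), On the method of generalized stochastic gradients and quasi-Fejér sequences, *Cybernetics*, 5, 208-220.

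**Konnov, I.V.** (1998), A combined relaxation method for variational inequalities with nonlinear constraints, *Mathematical Programming*, 80, 239-252.

**Motzkin, T.S., Schoenberg, I.J.** (1954), The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, 6, 393-404.

**Rockafellar, R.T.** (1970), *Convex Analysis*, Princeton University Press, Princeton.

**Santos, P.S.M., Scheimberg, S.** (2011), An inexact subgradient algorithm for equilibrium problems, *Computational & Applied Mathematics*, 30, 91-107.

**Santos, P.S.M., Scheimberg, S.** (n.d.), A double-projection algorithm for equilibrium problems. Cited as [SS].

**Yen, L.H., Muu, L.D.** (2019), A subgradient method for equilibrium problems involving quasiconvex bifunctions, arXiv:1911.00181.
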